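\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Lower Bounds for the Regularized Barzilai-Borwein Step-Size and a Regularization Parameter with $\widetilde O(\kappa^{2/3})$ Complexity on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the choice of the regularization parameter can improve the regularized Barzilai-Borwein (BB) trust region method of Xu and An. With its default settings and inactive step-size bounds, that method needs $\Omega(\kappa\log(1/\varepsilon))$ iterations on a quadratic of condition number $\kappa$, whatever parameters are chosen. We then construct a parameter rule for the same step-size, used without the alternating scheme and the trust region. It solves every strictly convex quadratic problem in $O(\kappa^{2/3}(\log^2K+\log(1/\varepsilon)))$ iterations, where $K$ is the ratio of given upper and lower spectral bounds. This estimate is independent of the dimension, and every step-size lies between the two BB step-sizes. The gain does not extend to smooth strongly convex functions, where we prove an $\Omega(\kappa\log(1/\varepsilon))$ bound for all parameter rules when $\varepsilon\le\kappa^{-2}$. On quadratics the best exponent lies in $[1/2,2/3]$, and its exact value remains open.
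\end{abstract}

\noindent\textbf{Keywords:} trust region, regularized Barzilai-Borwein method, complexity, lower bound

\section{Introduction}

This paper concerns the number of iterations that a gradient method needs to reach $\|g_k\|\le\varepsilon\|g_1\|$, with $0<\varepsilon<1$, on the problem
\[
\min_{x\in\mathbb R^n}f(x),\qquad \mu I\preceq\nabla^2f(x)\preceq LI,\quad \mu>0.
\]
Here $g_k=\nabla f(x_k)$, the norm is Euclidean, and $\kappa=L/\mu$. With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the two scalars of Barzilai and Borwein \cite{BB} are
\[
\alpha_k^{BB1}=\frac{s_{k-1}^\T y_{k-1}}{s_{k-1}^\T s_{k-1}},\qquad
\alpha_k^{BB2}=\frac{y_{k-1}^\T y_{k-1}}{s_{k-1}^\T y_{k-1}}.
\]
They satisfy $\mu\le\alpha_k^{BB1}\le\alpha_k^{BB2}\le L$. From the regularized BB (RBB) framework of \cite{AX}, Xu and An \cite{XA} derived the scalar
\begin{equation}\label{new}
\alpha_k^{new}=\frac{s_{k-1}^\T y_{k-1}+\tau_k\,y_{k-1}^\T y_{k-1}}{s_{k-1}^\T s_{k-1}+\tau_k\,s_{k-1}^\T y_{k-1}},\qquad\tau_k\ge0,
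\end{equation}
which moves from $\alpha_k^{BB1}$ to $\alpha_k^{BB2}$ as the regularization parameter $\tau_k$ goes from $0$ to $\infty$.

Their trust region method, which we call RBBTR, uses the alternating scheme
\begin{equation}\label{alt}
\alpha_k=\begin{cases}
\max\limits_{k-\varrho\le j\le k}\alpha_j^{new}&\text{if }\ \alpha_k^{BB1}/\alpha_k^{BB2}<1-\alpha_k^{BB1}/\alpha_k^{new},\\
\alpha_k^{BB1}&\text{otherwise},
\end{cases}
\end{equation}
with an integer $\varrho\ge0$. For a radius $\Delta_k$, the trial step is $s_k=-t_kg_k$, where $t_k=\min\{1/\alpha_k,\Delta_k/\|g_k\|\}$. It is accepted when the non-monotone ratio
\begin{equation}\label{rho}
\rho_k=\frac{\max_{0\le j\le\min\{M,k-1\}}f(x_{k-j})-f(x_k+s_k)}{\mathrm{Pred}_k},\qquad
\mathrm{Pred}_k=-g_k^\T s_k-\frac{\alpha_k}2\|s_k\|^2,
\end{equation}
is at least a threshold $\eta_1$. An accepted step never reduces the radius. Xu and An set $\tau_k=1/\Delta_k$ or $\tau_k=e^{-\Delta_k}$ and prove that $\liminf\|g_k\|=0$. They close by asking for a more accurate analysis of how $\tau_k$ affects the performance.

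On quadratics, the known guarantees for step-sizes between the two BB values have the same order in $\kappa$ as steepest descent. Raydan \cite{Ray} proved convergence of the BB method, Dai and Liao \cite{DL} proved an $R$-linear rate, and Azmi and Kunisch \cite{AK} treated Hilbert spaces. Li and Sun \cite{LS} obtained the factor $1-1/\kappa$, and Li and Huang \cite{LH} extended it to a large class of rules. Yang and Yuan \cite[Corollary 1]{YY} determined the worst asymptotic factor for every fixed spectral weight. For \eqref{new} with constant $\tau_k$, it is exactly $(\kappa-1)/(\kappa+1)$. Adaptive choices between the two BB step-sizes \cite{ZGD,DHL} perform well in experiments. To our knowledge, however, no such choice has a published dimension-free bound in which the exponent of $\kappa$ is below one. The exponent $1/2$ is attained by step-sizes based on Chebyshev points, Leja points or the arcsine law \cite{Young,Rei,PZ}, but these are not confined to the BB interval.

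We obtain three results on the question of Xu and An.
\begin{enumerate}
\item[(1)] Consider the iteration $x_{k+1}=x_k-g_k/\alpha_k^{new}$, without \eqref{alt} and without a trust region. An explicit choice of $\tau_k$ makes it stop after
\[
O\big(\kappa^{2/3}(\log^2K+\log(1/\varepsilon))\big)
\]
iterations on every strictly convex quadratic, from every starting point (Theorem \ref{main}). The rule needs an interval containing the spectrum, whose endpoint ratio $K\ge2$ enters only through the logarithm.
\item[(2)] If \eqref{alt} is kept, no choice of $\tau_k$ improves on the worst case of steepest descent, even for quadratics in two variables (Theorem \ref{lowerquad}).
\item[(3)] On smooth strongly convex functions, every choice of $\tau_k$ needs at least $\frac{\kappa}{30}\log(1/\varepsilon)$ iterations in the worst case, for $\kappa\ge10$ and $\varepsilon\le\kappa^{-2}$. This holds with or without \eqref{alt}, and with the trust region either absent or using memory $M\ge2$ (Theorem \ref{lowerconvex}).
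\end{enumerate}
Results (2) and (3) use the initial values of \cite{XA}, a threshold $\eta_1\le1/4$ and inactive step-size bounds. Classical arguments exclude any exponent below $1/2$ in (1). We do not close the gap between $1/2$ and $2/3$.

Section 2 describes the rule for $\tau_k$, and Section 3 proves its complexity. Section 4 gives the lower bounds, and Section 5 lists what remains open.

\section{RBB step-size with a damping record}

For a quadratic with Hessian $H$, the iteration $x_{k+1}=x_k-g_k/\alpha_k$ gives
\begin{equation}\label{rec}
g_{k+1}=\Big(I-\frac H{\alpha_k}\Big)g_k,\quad
\alpha_k^{BB1}=\frac{g_{k-1}^\T Hg_{k-1}}{g_{k-1}^\T g_{k-1}},\quad
\alpha_k^{BB2}=\frac{g_{k-1}^\T H^2g_{k-1}}{g_{k-1}^\T Hg_{k-1}}.
\end{equation}
A Rayleigh quotient is an average of eigenvalues. It can therefore fall again and again into a part of the spectrum that earlier steps have already damped, which is what happens in zigzagging. We record which parts have been damped and use $\tau_k$ to move $\alpha_k$ toward a part that has not. The idea of placing a new root where the current residual polynomial is large comes from Leja points \cite{Rei}. Gonzaga and Schneider \cite{GS} also used Chebyshev roots to adjust adaptively computed step-sizes. The difficulty here is that the BB interval may contain no undamped point at all.

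\subsection{Selection of parameter $\tau_k$}

Let $0<\underline\lambda\le\mu$ and $\overline\lambda\ge L$ be given, with $K=\overline\lambda/\underline\lambda\ge2$. Define
\[
q=1.02,\qquad J=1+\lfloor\log K/\log q\rfloor,\qquad Z=\{\underline\lambda q^j:0\le j<J\}.
\]
The cells $[z,qz)$, $z\in Z$, cover $[\underline\lambda,\overline\lambda]$. Put
\[
\varphi(x)=\max_{x\le y\le qx}|1-y|=\max\{1-x,\ qx-1\}.
\]
The damping record consists of the numbers
\begin{equation}\label{omega}
\omega_1(z)=1,\qquad\omega_{k+1}(z)=\min\{1,\ \varphi(z/\alpha_k)\,\omega_k(z)\},\qquad z\in Z.
\end{equation}
By induction, with the empty product equal to one,
\begin{equation}\label{window}
\omega_k(z)=\min_{1\le j\le k}\ \prod_{i=j}^{k-1}\varphi(z/\alpha_i).
\end{equation}
We regard a cell as damped when its record is below the threshold
\begin{equation}\label{theta}
\theta=\frac{\varepsilon}{8B\sqrt{KJ}},\qquad\text{where }B=(2K^2)^{2+3\log K}.
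\end{equation}
Note that $\log(1/\theta)=\log(1/\varepsilon)+O(\log^2K)$. For $k\ge2$ we choose
\begin{equation}\label{rule}
z_k=\min\Big\{z\in Z:\ z\ge\frac{\alpha_k^{BB1}}4,\ \omega_{k-1}(z)\ge\theta\Big\},\qquad
\alpha_k=\max\Big\{\alpha_k^{BB1},\ \frac{5q}7z_k\Big\}.
\end{equation}
Lemma \ref{well} shows that $z_k$ exists and that $\alpha_k$ is the scalar \eqref{new} for the finite nonnegative parameter
\begin{equation}\label{tau}
\tau_k=\begin{cases}
0&\text{if }\alpha_k=\alpha_k^{BB1},\\[2pt]
\dfrac{\alpha_k-\alpha_k^{BB1}}{\alpha_k^{BB1}(\alpha_k^{BB2}-\alpha_k)}&\text{otherwise}.
\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{RBB method with a damping record.}\label{alg}
\begin{algorithmic}[1]
\Require $x_1$, $\varepsilon\in(0,1)$, bounds $\underline\lambda,\overline\lambda$, and any $\alpha_1\in[\underline\lambda,\overline\lambda]$. Set $\omega_1\equiv1$, $k=1$.
\While{$\|g_k\|>\varepsilon\|g_1\|$}
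\State If $k\ge2$, compute $\alpha_k$ by \eqref{rule}.
\State Set $x_{k+1}=x_k-g_k/\alpha_k$ and compute $\omega_{k+1}$ by \eqref{omega}.
\State Set $k=k+1$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{remark}
An iteration costs one gradient evaluation, as in the BB method. The record adds $O(\log K)$ scalars of storage and $O(\log K)$ operations per iteration.
\end{remark}

\section{Convergence analysis}

We first show that the rule \eqref{rule} stays in the BB interval until the stopping test is met. We then show that no long sequence of steps can stay close to undamped cells. Arithmetic is exact, and the following assumption holds throughout this section.

\begin{assumption}\label{ass1}
The function $f$ is quadratic, its Hessian $H$ has spectrum in $[\mu,L]\subset[\underline\lambda,\overline\lambda]$, and $g_1\ne0$.
\end{assumption}

The first lemma adapts the induction over the spectrum used in \cite{Ray,DL}. As in \cite{AK}, we group eigenvalues into bands to remove the dimension.

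\begin{lemma}\label{transient}
Suppose that $\alpha_1\ge\underline\lambda$ and $\alpha_k\ge\alpha_k^{BB1}$ for $2\le k\le N$. Then $\|g_k\|\le B\|g_1\|$ for $1\le k\le N+1$.
\end{lemma}

\begin{proof}
Since $\alpha_k\ge\underline\lambda$, one step multiplies the modulus of each eigencomponent by at most $K$. Let $P_\lambda$ be the spectral projector of $H$ for $(0,\lambda]$, and put
\[
G(\lambda)=\max\Big\{\|g_1\|,\ \max_{k\le N+1}\|P_\lambda g_k\|\Big\},\qquad Q=P_{3\lambda/2}-P_\lambda.
\]
Both $\|Qg_1\|$ and $\|Qg_2\|$ are at most $KG(\lambda)$. Let $2\le k\le N$. If $\alpha_k\ge3\lambda/4$, then $\|Qg_{k+1}\|\le\|Qg_k\|$. Otherwise $\alpha_k^{BB1}<3\lambda/4$, and \eqref{rec} gives
\[
\lambda\|(I-P_\lambda)g_{k-1}\|^2\le g_{k-1}^\T Hg_{k-1}\le\frac{3\lambda}4\|g_{k-1}\|^2.
\]
In this case $\|Qg_{k-1}\|^2\le3\|P_\lambda g_{k-1}\|^2$, so $\|Qg_{k+1}\|\le\sqrt3K^2G(\lambda)$. By induction, this bound holds for all of $Qg_1,\dots,Qg_{N+1}$. Hence
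\[
G(3\lambda/2)\le\sqrt{1+3K^4}\,G(\lambda)\le2K^2G(\lambda).
\]
We start from $G(2\mu/3)=\|g_1\|$. At most $2+3\log K$ applications of this inequality bring the argument to $L$ or beyond.
\end{proof}

\begin{lemma}\label{mass}
Let $g_{k-1}\ne0$, $a=\alpha_k^{BB1}$ and $b=\alpha_k^{BB2}$. The eigenvalues in $(0.255a,\,1.36b)$ carry at least the fraction $1/(51K)$ of $\|g_{k-1}\|^2$.
\end{lemma}

\begin{proof}
Let $w$ be the probability measure that assigns to each eigenvalue its fraction of $\|g_{k-1}\|^2$. By \eqref{rec}, its first two moments are $a$ and $ab$. Therefore the polynomial
\[
p(\lambda)=\lambda(\lambda-1.36b)+0.36ab
\]
has integral zero with respect to $w$. For $\lambda\le0.255a$ we have $p(\lambda)\ge(0.36-0.3468)ab>ab/100$. For $\lambda\ge1.36b$ we have $p(\lambda)\ge0.36ab$. Everywhere, $p(\lambda)\ge-(0.68b)^2>-b^2/2$. If $\beta$ is the mass of the stated interval, it follows that $(1-\beta)ab/100\le\beta b^2/2$. Thus $\beta\ge a/(a+50b)\ge1/(51K)$.
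\end{proof}

\begin{lemma}\label{well}
Algorithm \ref{alg} is well defined. At every iteration $k\ge2$, the number $\tau_k$ in \eqref{tau} belongs to $[0,\infty)$, and $\alpha_k=\alpha_k^{new}\in[\alpha_k^{BB1},\alpha_k^{BB2}]$. Moreover,
\begin{equation}\label{near}
\omega_{k-1}(z_k)\ge\theta,\qquad\frac14\le\frac{z_k}{\alpha_k}\le\frac7{5q}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the preceding iterations are well defined, and let $a,b$ be as in Lemma \ref{mass}. Let $E_z$ be the spectral projector for the cell $[z,qz)$. If $\omega_{k-1}(z)<\theta$, then \eqref{rec}, \eqref{window} and Lemma \ref{transient} give an index $j\le k-1$ with
\[
\|E_zg_{k-1}\|\le\theta\|E_zg_j\|\le\theta B\|g_1\|.
\]
The algorithm did not stop at $k-1$. The total contribution of these cells to $\|g_{k-1}\|^2$ is therefore at most
\[
J\theta^2B^2\|g_1\|^2=\frac{\varepsilon^2\|g_1\|^2}{64K}<\frac{\|g_{k-1}\|^2}{64K}.
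\]
By Lemma \ref{mass}, some eigenvalue $\lambda\in(0.255a,1.36b)$ lies in a cell $[z,qz)$ with $\omega_{k-1}(z)\ge\theta$. This cell satisfies $z>\lambda/q>a/4$ and $qz\le q\lambda<7b/5$.

Hence $z_k$ exists, $z_k\le z$, and $5qz_k/7<b$. So either $\alpha_k=a$ or $a<\alpha_k<b$. Since \eqref{new} equals $(a+\tau_kab)/(1+\tau_ka)$, the choice \eqref{tau} gives $\alpha_k^{new}=\alpha_k$. Finally, \eqref{near} follows directly from \eqref{rule}.
\end{proof}

To count the iterations, we use a weighted sum of logarithms of damping factors. Yang and Yuan \cite{YY} use such a sum at the two ends of the spectrum. Our sum involves many points, and its weights come from interpolation.

Let $S\subset(0,\infty)$ be finite and nonempty, and let $h$ be a function defined on $S$. Denote by $\mathcal I_Sh$ the continuous function on $[0,\infty)$ that vanishes at $0$, agrees with $h$ on $S$, is linear between consecutive points of $S\cup\{0\}$, and is constant beyond $\max S$. Define the functional $T_S$ and its weights $c_S(z)$ by
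\begin{equation}\label{TS}
T_S(h)=\frac29\int_0^\infty(\mathcal I_Sh)(x)\,x^{-5/3}\,dx=\sum_{z\in S}c_S(z)h(z).
\end{equation}

\begin{lemma}\label{weights}
If $z\in S'\subset S$, then $0<c_S(z)\le c_{S'}(z)\le z^{-2/3}$.
\end{lemma}

\begin{proof}
The weight $c_S(z)$ is the integral in \eqref{TS} for the nonnegative hat function that equals one at $z$ and zero at the other nodes. Removing other nodes can only raise this function. For $S=\{z\}$ it is $\min\{x/z,1\}$, and the weight is $\frac29(3+\frac32)z^{-2/3}=z^{-2/3}$.
\end{proof}

Write $\psi=\log\varphi$. The next lemma is the main estimate. A single node near $\alpha$ makes the weighted sum negative, wherever the other nodes lie.

\begin{lemma}\label{key}
Let $\alpha>0$. If $S$ contains a point $\xi$ with $1/4\le\xi/\alpha\le7/(5q)$, then
\[
T_S\big(\psi(\cdot/\alpha)\big)\le-\frac1{15}\alpha^{-2/3}.
\]
\end{lemma}

\begin{proof}
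A change of variable in \eqref{TS} reduces the claim to $\alpha=1$. Put $x_0=2/(1+q)$. On $[0,x_0]$, the function $\psi(x)=\log(1-x)$ is concave and decreasing. On $[x_0,\infty)$, the function $\psi(x)=\log(qx-1)$ is concave and increasing.

In each of two cases we construct a Lipschitz function $\chi\ge\mathcal I_S\psi$ with $\chi(0)=0$ and logarithmic growth. Integration by parts then gives
\begin{equation}\label{parts}
T_S(\psi)\le\frac13\int_0^\infty\chi'(x)\,x^{-2/3}\,dx.
\end{equation}

\emph{Case 1: $1/4\le\xi\le x_0$.} Define $\chi$ by $\chi(0)=0$ and
\[
\chi'(x)=\begin{cases}
-1/(1-x),&0<x<1/4,\\
5/13,&1/4<x<18/5,\\
1/(x-1),&x>18/5.
\end{cases}
\]
We first check that $\chi\ge\psi$. The functions agree on $[0,1/4]$. On $[1/4,x_0]$, $\chi$ increases while $\psi$ decreases. On $[x_0,18/5]$ we have $qx-1\le x-0.928$, so the tangent of the logarithm at $13/5$ gives
\[
\psi(x)\le\log\frac{13}5-1+\frac5{13}(x-0.928)<\frac{5x}{13}-0.4
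<\frac{5x}{13}+\log\frac34-\frac5{52}=\chi(x).
\]
Beyond $18/5$ we have $\psi'\le\chi'$.

Since $\xi$ is a node and $\psi$ is concave on $[0,\xi]$, we get $\mathcal I_S\psi\le\psi\le\chi$ there. On $[\xi,\infty)$ the function $\chi$ is concave and increasing, so $\mathcal I_S\psi\le\mathcal I_S\chi\le\chi$.

In \eqref{parts}, use $1/(1-x)\ge1+x$ for $x<1/4$ and $1/(x-1)\le1/x+18/(13x^2)$ for $x\ge18/5$. This yields
\begin{align*}
T_S(\psi)&\le-\frac{17}{16}\,4^{-1/3}+\frac5{13}\Big[\Big(\frac{18}5\Big)^{1/3}-4^{-1/3}\Big]+\frac{15}{26}\Big(\frac{18}5\Big)^{-2/3}\\
&<-0.669+0.348+0.246<-\frac1{15}.
\end{align*}

\emph{Case 2: $x_0<\xi\le v$, where $v=7/(5q)$.} Note that $\psi(v)=-\log(5/2)$. Define
\[
\chi(x)=-\frac xv\log\frac52\quad(0\le x\le v),\qquad\chi(x)=\psi(x)\quad(x\ge v).
\]
On $[0,x_0]$ we have $\psi(x)\le-x\le\chi(x)$, and on $[x_0,v]$ we have $\psi(x)\le\psi(v)\le\chi(x)$. Thus $\chi\ge\psi$. Since $\chi$ is linear on $[0,\xi]$, we get $\mathcal I_S\psi\le\chi$ there. On $[\xi,\infty)$ the function $\psi$ is concave and increasing, so $\mathcal I_S\psi\le\psi\le\chi$.

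For $x>v$, expand $\chi'(x)=\sum_{j\ge0}q^{-j}x^{-j-1}$. Then \eqref{parts} gives
\[
T_S(\psi)\le v^{-2/3}\Big[-\log\frac52+\sum_{j=0}^\infty\frac{(5/7)^j}{3j+2}\Big].
\]
Replacing $3j+2$ by $11$ for $j\ge3$ bounds the series by $\frac12+\frac17+\frac{25}{392}+\frac{125}{1078}<0.823$. Since $\log(5/2)>0.916$ and $v^{-2/3}>0.8$, we obtain $T_S(\psi)<-0.074<-1/15$.
\end{proof}

\begin{theorem}\label{main}
Under Assumption \ref{ass1}, Algorithm \ref{alg} uses the RBB scalar \eqref{new} with some $\tau_k\in[0,\infty)$ at every iteration $k\ge2$. It stops after at most
\[
1+3000\,\kappa^{2/3}\Big(10+\log\frac1\theta\Big)
=O\Big(\kappa^{2/3}\Big(\log^2K+\log\frac1\varepsilon\Big)\Big)
\]
iterations. The implied constant is absolute.
\end{theorem}

\begin{proof}
The first statement is Lemma \ref{well}. Suppose that $N\ge2$ iterations are performed. For $2\le i\le N$, let $S_i=\{z_i,\dots,z_N\}$ be the set of grid points used at iteration $i$ or later. We estimate
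\[
\Sigma=\sum_{i=2}^NT_{S_i}\big(\psi(\cdot/\alpha_i)\big)
\]
from both sides. Since $z_i\in S_i$ and $\alpha_i\le L$, relation \eqref{near} and Lemma \ref{key} give
\begin{equation}\label{up}
\Sigma\le-\frac{N-1}{15}L^{-2/3}.
\end{equation}

For the lower estimate, put $\Lambda=10+\log(1/\theta)$. Fix $z\in S_2$, and let $k\le N$ be the last index with $z_k=z$. Then $z\in S_i$ exactly for $2\le i\le k$. We claim that
\begin{equation}\label{tails}
\sum_{i=j}^k\psi(z/\alpha_i)\ge-\Lambda\qquad(2\le j\le k).
\end{equation}
Indeed, by \eqref{window} and \eqref{near}, the terms with $i\le k-2$ sum to at least $\log\theta$. At most two terms remain. Each is at least $-\log101>-5$, because $\min\varphi=1/101$.

Put $d_1=0$ and $d_i=c_{S_i}(z)$ for $2\le i\le k$. The sets $S_i$ decrease, so Lemma \ref{weights} gives $d_1\le d_2\le\dots\le d_k\le z^{-2/3}$. By summation by parts and \eqref{tails}, the contribution of $z$ to $\Sigma$ is
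\[
\sum_{i=2}^kd_i\,\psi(z/\alpha_i)=\sum_{j=2}^k(d_j-d_{j-1})\sum_{i=j}^k\psi(z/\alpha_i)\ge-\Lambda z^{-2/3}.
\]
The points of $S_2$ are at least $\mu/4$ and belong to a geometric progression of ratio $q$. Consequently,
\begin{equation}\label{down}
\Sigma\ge-\Lambda\frac{(\mu/4)^{-2/3}}{1-q^{-2/3}}\ge-200\Lambda\mu^{-2/3}.
\end{equation}
Together, \eqref{up} and \eqref{down} give $N-1\le3000\kappa^{2/3}\Lambda$.
\end{proof}

Restarting makes the rule independent of the target accuracy. It also gives a rate that can be compared with the sharp factor $(\kappa-1)/(\kappa+1)$ for constant parameters.

\begin{corollary}
Under Assumption \ref{ass1}, run Algorithm \ref{alg} with $\varepsilon=1/B$. Each time it stops at a nonzero gradient, restart it there and take the first step with $\tau_k=0$. Then, for an absolute constant $c_0>0$, all iterates satisfy
\[
\|g_k\|\le B^2\exp\big(-c_0(k-1)\kappa^{-2/3}\big)\|g_1\|.
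\]
\end{corollary}

\begin{proof}
Here $10+\log(1/\theta)=O(\log B)$. By Theorem \ref{main}, each run has at most $N_0=c_0^{-1}\kappa^{2/3}\log B$ iterations for a suitable absolute $c_0$. A completed run divides the gradient norm by at least $B$. Within a run, the norm grows by a factor of at most $B$, by Lemma \ref{transient}. After $k-1$ iterations, at least $(k-1)/N_0-1$ runs are complete, and the estimate follows.
\end{proof}

\begin{remark}
The proof of Theorem \ref{main} uses only that $\alpha_k$ lies in the BB interval and that \eqref{near} holds for some $z_k\in Z$. Any heuristic value of $\tau_k$ may therefore be kept whenever it passes this test, with \eqref{rule} as the fallback. The theorem also applies to every other parametrization of the BB interval, such as the convex combinations in \cite{DHL}.
\end{remark}

\section{Lower bounds}

We now show that Theorem \ref{main} has no analogue for the scheme \eqref{alt} or for non-quadratic functions. In both examples, $\tau_k$ may be chosen with full knowledge of $f$. We use the following settings.

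\begin{assumption}\label{ass2}
The initial values are $\Delta_1=1$ and $\alpha_1=\|g_1\|_\infty$, and $0<\eta_1\le1/4$. If $1/\alpha_k$ is restricted to an interval $[t_{min},t_{max}]$, that interval contains $[1/\kappa,1]$.
\end{assumption}

The default settings of \cite{XA}, which include $\eta_1=0.1$ and $M=20$, satisfy this assumption for $\kappa\le10^{10}$.

\subsection{Quadratic functions}

The trajectory below is the classical worst case of steepest descent, and it is known to be a BB1 trajectory \cite{LS,YY}. The additional observation is that \eqref{alt} prevents any regularization from acting on it.

\begin{theorem}\label{lowerquad}
Let $\kappa\ge2$ and $f(x)=\frac12x^\T\mathrm{diag}(1,\kappa)x$, and choose $x_1$ so that $g_1=\frac{1+\kappa}{2\sqrt2}(1,1)^\T$. Under Assumption \ref{ass2}, for all $M,\varrho\ge0$ and every choice of $\tau_k\ge0$, RBBTR gives
\[
\|g_k\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k-1}\|g_1\|.
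\]
In particular, it needs at least $\frac{\kappa-1}2\log(1/\varepsilon)$ iterations.
\end{theorem}

\begin{proof}
We show by induction that the two components of $g_k$ have equal modulus and that $t_k=2/(1+\kappa)$. This holds for $k=1$, where $t_1=\Delta_1/\|g_1\|$.

If it holds at $k$, then $f(x_k)-f(x_k+s_k)=\frac12t_k\|g_k\|^2\ge\frac12\mathrm{Pred}_k$. The step is accepted, the radius stays at least one, and
\[
g_{k+1}=\frac{\kappa-1}{\kappa+1}\,\mathrm{diag}(1,-1)\,g_k.
\]
Moreover, $\alpha_{k+1}^{BB1}=(1+\kappa)/2$ and $\alpha_{k+1}^{new}\le\alpha_{k+1}^{BB2}\le\kappa$. Both quotients in the test in \eqref{alt} exceed $1/2$, so the test fails and $\alpha_{k+1}=(1+\kappa)/2$. The radius is inactive because $\|g_{k+1}\|/\alpha_{k+1}<1$. This completes the induction. The iteration count follows from $\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$.
\end{proof}

\begin{remark}
Without \eqref{alt}, the classical Chebyshev bound still applies; see \cite{Nem}. We recall the argument. For $\kappa>1$, let $C$ be the Chebyshev polynomial of degree $N$ for $[1,\kappa]$. Let $\lambda_0,\dots,\lambda_N$ be the points where it equals $\pm1$, with Lagrange basis $\ell_i$. By alternation of signs, $\sum_i|\ell_i(0)|=|C(0)|$. Take $H=\mathrm{diag}(\lambda_i)$ and a unit vector $g_1$ with squared components $|\ell_i(0)|/|C(0)|$. Every polynomial $p$ of degree at most $N$ with $p(0)=1$ satisfies
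\[
1=\sum_i\ell_i(0)p(\lambda_i)\le|C(0)|\,\|p(H)g_1\|.
\]
Thus any step-sizes give $\|g_k\|\ge1/|C(0)|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$ for $k\le N+1$. The exponent in Theorem \ref{main} therefore cannot be lowered below $1/2$.
\end{remark}

\subsection{Strongly convex functions}

In one variable, \eqref{new} and \eqref{alt} both equal $y_{k-1}/s_{k-1}$ for every $\tau_k$, so the iteration is the secant method for $f'$. Burdakov, Dai and Huang \cite{BDH} used this reduction to make the BB method cycle. The ratio \eqref{rho} excludes exact cycles. We instead construct a cycle of three steps that contracts slowly and still passes the acceptance test.

\begin{theorem}\label{lowerconvex}
Let $\kappa\ge10$ and $0<\varepsilon\le\kappa^{-2}$. There exist $f\in C^\infty(\mathbb R)$ with $1\le f''\le\kappa$ and a point $x_1$ with the following property. Under Assumption \ref{ass2}, for every $M\ge2$ and every choice of $\tau_k\ge0$, RBBTR needs at least
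\[
\frac\kappa{30}\log\frac1\varepsilon
\]
iterations. The same holds if \eqref{alt} is replaced by $\alpha_k=\alpha_k^{new}$, if the trust region is removed, or both.
\end{theorem}

\begin{proof}
Put $c=(\kappa-2)/(\kappa+2)$ and consider the equation
\begin{equation}\label{r}
(c-r)(\kappa+c+r)=(c+r)(1+c).
\end{equation}
At $r=c$ the left side is smaller than the right side. At $r=2c-1$ the left side exceeds $4\kappa/(\kappa+2)$, while the right side is below this value. So \eqref{r} has a root with
\[
\frac13\le\frac{\kappa-6}{\kappa+2}=2c-1<r<c.
\]
In particular, $\log(1/r)<8/(\kappa-6)$. Let $m=\lfloor\frac{\kappa-6}8\log\frac2{\kappa\varepsilon}\rfloor$, which is at least one.

We prescribe $g(x)=\kappa x$ for $x\ge0$ and
\[
g(-cr^j)=-(c+r)r^j,\qquad g(-r^{j+1})=-2r^{j+1}\qquad(0\le j<m).
\]
The nodes are ordered as $-c<-r<-cr<\dots<-r^m<0$. The mean slope of $g$ is $1$ on each interval $[-cr^j,-r^{j+1}]$. It is $2+\frac{c-r}{1-c}\in(2,3)$ on the intervals between these, and $2$ on $[-r^m,0]$.

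Set $g'=1$ on $(-\infty,-c]$ and on the intervals of the first kind. On each remaining interval, the required mean lies strictly between $1$ and $\kappa$. We can therefore continue $g'$ smoothly across it with that mean and with values in $[1,\kappa]$. Put $f(x)=\int_0^xg$.

For the moment, start from $x_1=1$ with $\alpha_1=(\kappa+2)/2$ and $\Delta_1=1+c$. We claim that
\begin{equation}\label{orbit}
x_{3j+1}=r^j,\quad x_{3j+2}=-cr^j,\quad x_{3j+3}=-r^{j+1},\quad x_{3j+4}=r^{j+1}\qquad(0\le j<m).
\end{equation}
To check this, divide points and gradients by $r^j$, and function values by $r^{2j}$. For an untruncated step, $\mathrm{Pred}_k=\frac12|g_k||s_k|$.

\begin{enumerate}
\item[(1)] At the point $1$ the scalar is $(\kappa+2)/2$. For $j=0$ this is $\alpha_1$, and for $j\ge1$ it is the slope through $(-1,-2)$ and $(1,\kappa)$. The step ends at $1-2\kappa/(\kappa+2)=-c$. The function value falls from $\kappa/2$ to at most $c(c+r)\le2$, and $\mathrm{Pred}_k\le\kappa$. Hence $\rho_k\ge3/10$.
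\item[(2)] At $-c$ the secant slope is $(\kappa+c+r)/(1+c)$. By \eqref{r}, the step ends at $-r$. The decrease is at least $2r(c-r)$, and $\mathrm{Pred}_k\le c-r$. Hence $\rho_k\ge2/3$.
\item[(3)] At $-r$ the secant slope is $1$, so the step ends at $r$ and $\mathrm{Pred}_k=2r^2$. Since $M\ge2$, the reference value in \eqref{rho} is at least $\kappa/2$. Hence
\[
\rho_k\ge\frac{\kappa(1-r^2)}{4r^2}\ge\frac{\kappa(1-r)}2>\frac{2\kappa}{\kappa+2}>1.
\]
\end{enumerate}
All these steps are accepted, so the radius never decreases. None is longer than $1+c$, so none is truncated. This proves \eqref{orbit}, with or without the trust region.

For $k\le3m+1$ we now have $|g_k|/|g_1|\ge2r^m/\kappa>\varepsilon$. The number of iterations therefore exceeds
\[
3m\ge\frac32\cdot\frac{\kappa-6}8\log\frac2{\kappa\varepsilon}
\ge\frac32\cdot\frac\kappa{20}\cdot\frac12\log\frac1\varepsilon\ge\frac\kappa{30}\log\frac1\varepsilon.
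\]

Finally, replace $f(x)$ by $\sigma^2f(x/\sigma)$ with $\sigma=1/(1+c)$. This multiplies points, gradients and radii by $\sigma$, and preserves slopes and ratios. It gives $\Delta_1=1$ and $|g_1|=\sigma\kappa=(\kappa+2)/2=\alpha_1$, as Assumption \ref{ass2} requires.
\end{proof}

\section{Concluding remarks}

On strictly convex quadratics, the regularization parameter alone lowers the dimension-free complexity of the step-size \eqref{new} from order $\kappa$ to order $\kappa^{2/3}$, up to logarithms. Under Assumption \ref{ass2}, no choice of the parameter gives such a gain with the alternating scheme of \cite{XA}. The same is true on general smooth strongly convex functions when the trust region is absent or has memory $M\ge2$.

Theorem \ref{main} is a worst-case statement with large constants, and we make no claim about the practical speed of Algorithm \ref{alg}. Two questions remain open. The first is the best exponent for step-sizes in the BB interval, which we have located only in $[1/2,2/3]$. The second is whether the bound of Theorem \ref{main} survives when the acceptance test with fixed memory and the radius update of \cite{XA} are added to Algorithm \ref{alg}.

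\end{document}
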